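# Limit Laws and Confidence Bounds for Chance Constrained Distributionally Robust Models with a Sampled Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the support of a chance constrained distributionally robust model is replaced by a random sample, the decision can steer the boundary of the safe set into gaps of the sample. We determine the resulting error for smooth nondegenerate models. After normalization it converges to a constant, the maximum of a concave function over a polymatroid. Under a rank condition, the optimal value has Gumbel fluctuations and the decision has independent Gaussian fluctuations in the directions that move the boundary. This gives asymptotically exact confidence bounds for the optimal value of the original model.

## 1. Introduction

A distributionally robust optimization (DRO) model is often solved by drawing $N$ points from the support and allowing the adversary to use only these points. Lei and Mehrotra [1] apply this method to a model in which a chance constraint restricts the adversary:

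$$
v^*=\min_{x\in\mathcal X}q(x),\qquad q(x)=\max_{\mathbb P\in\mathcal P}\big\{\mathbb E_{\mathbb P}F(x,\xi):\ \mathbb P(G(x,\xi)\le0)\ge1-\theta\big\}. \tag{1}
$$

Here $\mathcal X\subset\mathbb R^n$, and $\mathcal P$ is a set of distributions on $\Xi\subset\mathbb R^d$.

The safe set $\{\xi\in\Xi:G(x,\xi)\le0\}$ moves with $x$. A decision maker who sees the sample can therefore place its boundary so that the points most useful to the adversary fall just outside. We ask how much this lowers the computed value, and how far it displaces the decision.

We treat ambiguity sets for which the inner problem has the form

$$
q(x)=\max\Big\{\sum_j\int F(x,\xi)\,d\mathbb P_j:\ \mathbb P_j\ge0\text{ is carried by }\Xi_j(x),\ \ \sum_j\int\psi_j\,d\mathbb P_j\trianglelefteq b\Big\}. \tag{2}
$$

There are finitely many labels $j$, and $\mathbb P=\sum_j\mathbb P_j$. Each $\Xi_j(x)$ is either $\Xi$ or the safe set. Each row of $\trianglelefteq$ is $=$ or $\le$, and the equality rows force the total mass to be one. The chance constraint is imposed by giving the safe labels total mass $1-\theta$. Moment sets and Wasserstein balls with a finitely supported center have this form (Section 5). We use the following assumption, together with Assumption 2 below.

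**Assumption 1.** (1.1) We have $d\ge2$. The sets $\mathcal X$ and $\Xi$ are compact, $\Xi$ is defined by finitely many inequalities, and all functions in the model are continuous. (1.2) Each $\Xi_j(x)$ is the closure of the nonempty set on which its defining inequalities are strict. (1.3) For each $x$, problem (2) is feasible for all right-hand sides near $b$. (1.4) The function $q$ has a unique minimizer $x^*$, which is interior to $\mathcal X$.

### 1.1. Literature Review

Existing results on sampled supports give consistency and error bounds. Xu, Liu and Sun [2] and Liu, Pichler and Xu [3] studied moment ambiguity sets without a chance constraint. For (1), Lei and Mehrotra [1] state a bound of order $(\log N/N)^{1/(2d)}$ under Lipschitz conditions. Their statistical bounds concern the sampled model rather than $v^*$. Still [4] obtained rates in the mesh size for semi-infinite programs, including those whose index set depends on the decision. Sampled robust and minimax problems with a fixed index set are analyzed in [5, 6].

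Limit laws are known in other settings. De Haan [7] used extreme value theory to obtain confidence intervals for the minimum of a single function from random evaluations. Blanchet and Shapiro [8] and Meitz and Shapiro [9] proved limit theorems for DRO and minimax problems in which the sample enters through its empirical distribution. In stochastic geometry, Gumbel laws hold for maximal spacings [10] and for the Hausdorff error of planar random convex hulls [11]. The empty caps used below are familiar from the approximation of convex bodies [12].

Two further ideas are borrowed. Variational formulas with one constraint per subset, proved by first and second moments, appear in the work of Bolthausen and Kistler [13] on random energy models. The law of the maximizer of a Gumbel field with drift is known from continuous choice theory [14]. We know of no earlier limit law for the sampled version of (1), even when $\theta=0$ and $\mathcal P$ contains all distributions.

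### 1.2. Contributions

Let $\hat v_N$ and $\hat x_N$ be the value and a solution of the sampled model. Theorem 1 gives the exact leading term of $v^*-\hat v_N$. This term is deterministic, and it contains a power of $\log N$ even though $x^*$ is unique. Theorem 2 gives the joint limit law of $\hat v_N$ and $\hat x_N$ under a rank condition. When every direction of $x$ moves the relevant part of the boundary, it implies

$$
n\log N\ \frac{q(\hat x_N)-v^*}{v^*-\hat v_N}\ \Rightarrow\ \chi^2_n .
$$

This limit does not depend on $d$, $F$, $G$ or $\mathcal P$. Section 4 derives confidence bounds for $v^*$ from as few as two replications.

## 2. Sampled Model and Known Technical Results

Let $\xi_1,\xi_2,\dots$ be independent and uniform on $\Xi$. Let $q_N(x)$ be the value of (2) when every $\mathbb P_j$ must be carried by $\{\xi_1,\dots,\xi_N\}$, with $q_N(x)=-\infty$ in case of infeasibility. Then $q_N\le q_{N+1}\le q$. We put $\hat v_N=\inf_{\mathcal X}q_N$.

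We write $|\cdot|$ for volume and "whp" for "with probability tending to one". Constants $C$ do not depend on $N$.

### 2.1. Further Definitions and Assumptions

The next assumption collects the usual nondegeneracy conditions of semi-infinite programming [15].

**Assumption 2.** At $x^*$, problem (2) has an optimal solution with masses $w_k>0$ at finitely many distinct points $a_k$, called atoms, with labels $j(k)$. The functions in the model are $C^4$ near each $(x^*,a_k)$.

(2.1) There is a multiplier $\lambda$, positive on the inequality rows, with $\lambda^Tb=v^*$. The function $\phi_j=\lambda^T\psi_j-F(x^*,\cdot)$ is nonnegative on $\Xi_j(x^*)$ and vanishes there exactly at the atoms with label $j$. We write $\phi^k=\phi_{j(k)}$ and $\psi^k=\psi_{j(k)}$.

(2.2) Let $G^k\le0$ be the $m_k$ inequalities of $\Xi_{j(k)}(x^*)$ that are active at $a_k$. The matrix $J_k=\nabla_\xi G^k(x^*,a_k)$ has full row rank. For some $\mu_k>0$, the function $\phi^k+\mu_k^TG^k$ is stationary at $a_k$, and its Hessian $A_k$ on $\ker J_k$ is positive definite.

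(2.3) The vectors $\psi^k(a_k)$ are linearly independent. Together with the subspaces $\nabla\psi^k(a_k)\ker J_k$, they span the space containing $b$.

(2.4) We have $m:=\max_km_k\ge1$, and $H=\nabla^2q(x^*)$, which exists by Lemma 1, is positive definite.

**Definition 1.** The set of *critical atoms* is $\mathcal C=\{k:m_k=m\}$. Put

$$
\alpha=\frac2{d+m},\qquad L=\frac{\log N}{d+m},\qquad h=\Big(\frac LN\Big)^{1/(d+m)} .
$$

Thus $\alpha<1$ and $h=e^{-L(1+o(1))}$. For $k\in\mathcal C$, let

$$
\kappa_k=w_k\left[\frac{|\Xi|\,\Gamma(1+1/\alpha)\sqrt{\det(J_kJ_k^T)\det A_k}\ \prod_i\mu_{ki}}{(2\pi)^{(d-m)/2}}\right]^{\alpha},\qquad B_k=w_k\operatorname{diag}(\mu_k)\nabla_xG^k(x^*,a_k).
$$

For $I\subset\mathcal C$, let $r(I)$ be the rank of the matrix obtained by stacking the $B_k$, $k\in I$. For $I=\mathcal C$, we call this matrix $B$ and its rank $r$. Finally,

$$
\gamma=\max\Big\{\sum_{k\in\mathcal C}\kappa_ke_k^{\alpha}:\ e\ge0,\ \ \sum_{k\in I}e_k\le r(I)\text{ for all }I\subset\mathcal C\Big\}. \tag{3}
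$$

The rank $r(I)$ counts the independent ways in which the decision moves the boundary at the atoms in $I$. Note that $\gamma>0$ exactly when $B\ne0$.

Since $q_N$ jumps when a sample point enters the safe set, its infimum need not be attained. We let $\hat x_N$ be any random point with $q_N(\hat x_N)\le\hat v_N+o_P(h^2/L)$.

### 2.2. Known Results

The first lemma is the standard local reduction [15], written in the coordinates that we need.

**Lemma 1.** On a neighborhood $\mathcal U$ of $x^*$, conditions (2.1)–(2.3) hold with $C^3$ functions $\lambda(x),w_k(x),a_k(x),\mu_k(x)$, and

$$
q(x)=\lambda(x)^Tb,\qquad b=\sum_kw_k(x)\psi^k(a_k(x)).
$$

On small disjoint balls $\mathcal B_k$ around the atoms there are coordinates $(T_k,U_k)\in\mathbb R^{m_k}\times\mathbb R^{d-m_k}$ that are $C^2$ in $(x,\xi)$ and vanish at $\xi=a_k(x)$. In them $\Xi_{j(k)}(x)$ is $\{T_k\ge0\}$, and on this set

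$$
w_k\phi^k=\|T_k\|_1+\|U_k\|^2+O\big((\|T_k\|+\|U_k\|^2)(\|T_k\|+\|U_k\|)\big). \tag{4}
$$

On the rest of $\Xi_j(x)$, the function $\phi_j$ exceeds a positive constant.

*Proof.* By (2.2) and the implicit function theorem, the minimizer of $\lambda^T\psi^k-F(x,\cdot)$ on $\Xi_{j(k)}(x)$ near $a_k$, and its multiplier, are $C^3$ in $(x,\lambda)$. The minimum $f_k$ satisfies $\nabla_\lambda f_k=\psi^k(a_k)$ and $\nabla_\lambda^2f_k=-P_kA_k^{-1}P_k^T$, where $P_k$ is the restriction of $\nabla\psi^k(a_k)$ to $\ker J_k$.

Consider the system $f_k=0$ for all $k$, $\sum_kw_k\nabla_\lambda f_k=b$, in the unknowns $(\lambda,w)$. A null vector $(\eta,\delta)$ of its Jacobian satisfies $\eta^T\psi^k(a_k)=0$ for all $k$. Multiplying the remaining equation by $\eta^T$ gives $P_k^T\eta=0$ for all $k$. Hence $(\eta,\delta)=0$ by (2.3), and the system has a $C^3$ solution. Positivity of $\phi_j$ away from the atoms persists by compactness, so weak duality gives $q(x)=\lambda(x)^Tb$.

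Take $T_k=-w_k\operatorname{diag}(\mu_k)G^k(x,\xi)$. Let $U_k$ be $(w_kA_k/2)^{1/2}$ applied to the orthogonal projection of $\xi-a_k$ on $\ker J_k$, with all quantities evaluated at $x$. Taylor expansion of $\phi^k+\mu_k^TG^k$ gives (4). $\square$

**Lemma 2** [16, Theorem 1]. Let $X_i$ be finitely many indicator variables. Suppose that each $X_i$ is independent of $\{X_l:l\notin\mathcal N_i\}$, where $i\in\mathcal N_i$. Then

$$
\Big|\Pr\Big(\sum_iX_i=0\Big)-e^{-\sum_i\mathbb EX_i}\Big|\le\sum_i\sum_{l\in\mathcal N_i}\mathbb EX_i\,\mathbb EX_l+\sum_i\sum_{l\in\mathcal N_i\setminus\{i\}}\mathbb EX_iX_l .
$$

The last lemma is a convexity argument familiar from statistical mechanics. It lets us obtain a limit law from logarithmic tail estimates alone.

**Lemma 3.** Let $p(\ell)$ be the probability of a fixed event for a Poisson process whose intensity is $\ell$ times a fixed finite measure. If $\ell^{-1}\log p(\ell)\to-r$ as $\ell\to\infty$, then $(\log p)'(\ell)\to-r$.

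*Proof.* Let $a$ be the total mass of the measure. Then $e^{a\ell}p(\ell)$ is a power series with nonnegative coefficients. Hence the functions $s\mapsto\ell^{-1}\log p(\ell e^s)+ae^s$ are convex. They converge to $(a-r)e^s$, so their derivatives at $0$ converge to $a-r$. $\square$

## 3. New Limit Results

We first express $q-q_N$ through the depths of empty caps near the atoms (Proposition 1) and bound these depths (Proposition 2). This gives Theorem 1. A comparison with a stationary model (Proposition 3) then gives Theorem 2.

In the proofs, the sample consists of the points in $\Xi$ of a Poisson process on $\mathbb R^d$ with intensity $(N\pm N^{2/3})/|\Xi|$. The propositions are stated for these two Poisson samples. They can be coupled so that whp the sample of size $N$ lies between them, and we use this at the end of the proof of each theorem.

Call $(t,u)=(T_k/h^2,U_k/h)$ the *scaled coordinates* at $x$. Define

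$$
W_k(x,c)=\min\{\|t\|_1+\|u-c\|^2:\ (t,u)\text{ is a sample point in }\mathcal B_k,\ t\ge0\}.
$$

Let $D_k(x)\eta=-\frac12w_k(\partial\psi^k/\partial U_k)^T\eta$, evaluated at $a_k(x)$, and let

$$
\mathcal L=\{(D_k(x^*)\eta)_k:\ \eta^T\psi^k(a_k)=0\text{ for all }k\}.
$$

Let $\mathcal Z=\ker B$, and let $\mathcal Y$ be its $H$-orthogonal complement. For a large constant $R$, the *window* is

$$
\mathcal W=\{x^*+y+hz:\ y\in\mathcal Y,\ z\in\mathcal Z,\ \|y\|\le Rh,\ \|z\|\le R\}.
$$

**Proposition 1.** Let $R$ be sufficiently large. There is $\varepsilon_0>0$ such that whp $q_N>v^*+h^2$ outside $\mathcal W$ and, uniformly on $\mathcal W$,

$$
\frac{q(x)-q_N(x)}{h^2}=\max_{c\in\mathcal L,\ \|c\|\le R}\Big\{\sum_{k\in\mathcal C}W_k(x,c_k)-\|c\|^2\Big\}+O(N^{-\varepsilon_0}). \tag{5}
$$

*Proof.* Shrink $\mathcal U$ so that $q$ grows quadratically on it.

*Distant decisions.* Fix $x_0\ne x^*$ and $\varepsilon>0$. Call a point with label $j$ strict if it satisfies the inequalities of $\Xi_j(x_0)$ strictly. By (1.2) and (1.3), there is a finite family of strict points whose vectors $\psi_j(\xi)$, together with the slack vectors of the inequality rows, generate a cone containing a ball around $b$.

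Approximate an optimal solution at $x_0$ by a distribution on finitely many strict points, and multiply it by $1-\varepsilon$. If the approximation is fine enough, feasibility can be restored by adding mass $\varepsilon$ on the first family. This construction tolerates small changes in $x$ and in all the points. So whp $q_N\ge q(x_0)-C\varepsilon$ on a fixed neighborhood of $x_0$. By compactness, whp $q_N-v^*$ exceeds a positive constant outside $\mathcal U$.

*A uniform bound.* Put $h_k=(L/N)^{1/(d+m_k)}$. If $C$ is large, the set

$$
\{Ch_k^2\le T_{ki}\le2Ch_k^2\text{ for all }i,\ \ \|U_k-hc\|\le Ch_k\}
$$

misses the sample with probability below any prescribed power of $1/N$. A union bound over a net of mesh $N^{-2}$ in $(x,c)$ shows that whp

$$
W_k(x,c)\le C_0(h_k/h)^2\qquad\text{for all }k,\ x\in\mathcal U,\ \|c\|\le L, \tag{6}
$$

where $C_0\ge1$. For $k\notin\mathcal C$ the right side is polynomially small. Assume (6) from now on.

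*The dual problem.* Let $x\in\mathcal U$. Write a dual variable as $\lambda(x)+\eta$, and put $\zeta_k=-w_k(x)\eta^T\psi^k(a_k(x))$. By linear programming duality, $q(x)-q_N(x)$ is the supremum of $\sum_k\zeta_k$ over those $\eta$ for which $\lambda(x)+\eta$ has the required signs and $\phi_j+\eta^T\psi_j\ge0$ at all sample points of $\Xi_j(x)$. By (4),

$$
\begin{aligned}
w_k(\phi^k+\eta^T\psi^k)={}&\|T_k\|_1+\|U_k\|^2-\zeta_k-2U_k^TD_k\eta\\
&+O\big((\|T_k\|+\|U_k\|^2)(\|T_k\|+\|U_k\|+\|\eta\|)\big).
\end{aligned} \tag{7}
$$

Since $\eta=0$ is feasible, it suffices to consider feasible $\eta$ with $\sum_k\zeta_k\ge0$. Apply (6) with $c$ of length $2\sqrt{C_0}$ in the direction of $D_k\eta$, or with $c=0$ if $D_k\eta=0$. At the resulting sample point, (7) gives

$$
\zeta_k+h\|D_k\eta\|\le Ch^2(1+\|\eta\|).
$$

Because $\sum_k\zeta_k\ge0$, the same holds with $|\zeta_k|$ in place of $\zeta_k$ and a larger $C$. Condition (2.3) gives $\|\eta\|\le C\sum_k(|\zeta_k|+\|D_k\eta\|)$. Hence $\eta=O(h)$ and $\zeta=O(h^2)$, with constants independent of $R$. Thus $q-q_N\le Ch^2$ on $\mathcal U$, and quadratic growth proves the first claim.

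*The two inequalities in (5).* Let $x\in\mathcal W$ and let $\eta$ be as above. Then $\eta$ is within $O(h^2)$ of a vector orthogonal to all $\psi^k(a_k(x^*))$. So $D_k(x)\eta=hc_k+O(h^2)$ for some $c\in\mathcal L$ with $\|c\|\le R$. Evaluating (7) at the point that attains $W_k(x,c_k)$ gives

$$
\zeta_k\le h^2\big(W_k(x,c_k)-\|c_k\|^2\big)+O(h^3).
$$

Conversely, take $c\in\mathcal L$ with $\|c\|\le R$. By the linear independence in (2.3), there is $\eta=O(h)$ with

$$
D_k(x)\eta=hc_k+O(h^2),\qquad\zeta_k=h^2\big(W_k(x,c_k)-\|c_k\|^2\big)-C'h^3 .
$$

For a large constant $C''$, expression (7) is positive wherever $\|T_k\|_1+\|U_k\|^2>C''h^2$. At the other admissible sample points in $\mathcal B_k$, it is nonnegative by the definition of $W_k$, once $C'$ is large. The remaining constraints and the sign conditions hold because $\eta=O(h)$. So $\eta$ is feasible. Summing over $k$ and using (6) for $k\notin\mathcal C$ proves (5). $\square$

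For $k\in\mathcal C$, the cap $\{t\ge0,\ \|t\|_1+\|u-c\|^2\le s\}$ has volume $\pi^{(d-m)/2}s^{1/\alpha}/\Gamma(1+1/\alpha)$. The Jacobian determinant of $(T_k,U_k)$ at $(x^*,a_k)$ has absolute value

$$
w_k^{1/\alpha}\sqrt{\det(J_kJ_k^T)\det(A_k/2)}\ \prod_i\mu_{ki}.
$$

Since $Nh^{d+m}=L$, it follows that for $x\in\mathcal W$ and bounded $c$ and $s\ge0$,

$$
\Pr(W_k(x,c)>s)=\exp\{-L(s/\kappa_k)^{1/\alpha}+o(1)\}. \tag{8}
$$

We need a version of (8) that is uniform over decisions that put the boundary in nearly the same place. With $C_1=1+\sqrt n\|B\|$, define for $x_0\in\mathcal W$

$$
E_k(x_0)=\sup\big\{(W_k(x,c)/\kappa_k)^{1/\alpha}:\ x\in\mathcal W,\ \|B_k(x-x_0)\|\le C_1h^2,\ \|c\|\le R\big\}.
$$

**Proposition 2.** (i) For $I\subset\mathcal C$ and fixed $s\ge0$, uniformly in $x_0$,

$$
\Pr\Big(\sum_{k\in I}E_k(x_0)\ge s\Big)\le e^{-L(s-o(1))}.
$$

(ii) After truncation at any fixed level, the variables in the supremum defining $E_k(x_0)$ depend only on the sample in a deterministic set $\mathcal B_k(x_0)\subset\mathcal B_k$. There is a constant $C_2$ such that $\mathcal B_k(x_0)$ and $\mathcal B_k(x_1)$ are disjoint unless $k$ belongs to

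$$
I(x_0,x_1):=\{k\in\mathcal C:\ \|B_k(x_0-x_1)\|\le C_2h^2\}.
$$

*Proof.* For $x,x'\in\mathcal W$ and $\xi=a_k+O(h)$,

$$
T_k(x,\xi)-T_k(x',\xi)=-B_k(x-x')+O(h\|x-x'\|),\qquad U_k(x,\xi)-U_k(x',\xi)=O(\|x-x'\|). \tag{9}
$$

Fix $\varepsilon>0$. The pairs $(x,c)$ in the supremum have a set of representatives $(x',c')$, of size bounded in $N$, with $\|x-x'\|\le\varepsilon h$, $\|B_k(x-x')\|\le\varepsilon h^2$ and $\|c-c'\|\le\varepsilon$. If $W_k(x,c)>s$, then by (9) the set

$$
\{t\ge C\varepsilon\mathbf 1,\ \ \|t\|_1+\|u-c'\|^2\le s-C\varepsilon\},
$$

in the scaled coordinates at $x'$, contains no sample point. Its volume tends to that of the cap as $\varepsilon\to0$. This proves (i) for a single $k$. The $E_k(x_0)$ are independent, so the general case follows by rounding them down to a fine finite grid.

A point that affects the truncated variables has $\xi=a_k+O(h)$ and $T_k(x,\xi)=O(h^2)$. By (9), it satisfies $T_k(x^*,\xi)=B_k(x_0-x^*)+O(h^2)$. This proves (ii). $\square$

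Every event to which we apply (ii) is determined by truncations at one fixed level.

**Theorem 1.** Under Assumptions 1 and 2, with $\gamma$ as in (3),

$$
\Big(\frac{(d+m)N}{\log N}\Big)^{2/(d+m)}(v^*-\hat v_N)\to\gamma\quad\text{in probability}.
$$

Moreover, $\hat x_N-x^*=o_P(h)$.

*Proof.* *Upper bound.* Fix $\varepsilon>0$. For each $I$, the window is covered by $O(h^{-r(I)})$ sets of the form $\{x:\|B_k(x-x_0)\|\le h^2\text{ for }k\in I\}$. Put

$$
e_k(x)=\sup_{\|c\|\le R}(W_k(x,c)/\kappa_k)^{1/\alpha}.
$$

By Proposition 2(i) and a union bound, whp $\sum_{k\in I}e_k(x)\le r(I)+\varepsilon$ for all $I$ and all $x\in\mathcal W$. The vector with entries $(e_k(x)-\varepsilon)_+$ is then feasible in (3). So (5) gives

$$
\sup_{\mathcal W}(q-q_N)\le(\gamma+o_P(1))h^2. \tag{10}
$$

*Lower bound.* Let $e$ be $1-\varepsilon$ times a maximizer in (3). For $x\in x^*+h^2\mathbb Z^n$ with $\|x-x^*\|\le\varepsilon h$, let $\mathcal E_x$ be the event that $W_k(x,0)\ge\kappa_ke_k^\alpha$ for all $k\in\mathcal C$. By (8), it has probability $(1+o(1))p$, where $p=\exp(-L\sum_ke_k)$.

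If $I(x,x')=I$, Proposition 2(ii) gives

$$
\Pr(\mathcal E_x\cap\mathcal E_{x'})\le(1+o(1))\,p^2\exp\Big(L\sum_{k\in I}e_k\Big).
$$

When $r(I)=0$, the last factor equals one. When $r(I)>0$, it is at most $e^{(1-\varepsilon)Lr(I)}$, while only a fraction $O(h^{r(I)})$ of all pairs have $I(x,x')=I$. So the number $X$ of events that occur satisfies $\mathbb EX^2\le(1+o(1))(\mathbb EX)^2$, and whp some $\mathcal E_x$ occurs. At that $x$, taking $c=0$ in (5) gives

$$
v^*-q_N(x)\ge\big((1-\varepsilon)^\alpha\gamma-C\varepsilon^2-o(1)\big)h^2 .
$$

This proves the limit for both Poisson samples, and monotonicity gives it for the sample of size $N$. It also shows that $\hat x_N$ is $o_P(h^2)$-optimal for the smaller Poisson sample. Then (10) gives $q(\hat x_N)-v^*=o_P(h^2)$, so $\hat x_N-x^*=o_P(h)$. $\square$

We turn to the fluctuations. Let $\pi_k$ be proportional to $\kappa_k^{1/(1-\alpha)}$, with $\sum_{k\in\mathcal C}\pi_k=1$, and write $\pi(I)=\sum_{k\in I}\pi_k$.

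**Assumption 3.** The matrix $B$ has full row rank or full column rank, and $r\,\pi(I)<r(I)$ for every nonempty $I\subset\mathcal C$ with $r(I)<r$.

This holds when there is one critical atom and $B$ has full rank. It also holds when $n=1$ and every $B_k$ is nonzero.

Put $\bar\kappa=(\sum_k\kappa_k^{1/(1-\alpha)})^{1-\alpha}$. Hölder's inequality gives

$$
\sum_k\kappa_ke_k^\alpha\le\bar\kappa\Big(\sum_ke_k\Big)^\alpha, \tag{11}
$$

with equality exactly when $e$ is proportional to $(\pi_k)$. Under Assumption 3, the vector $(r\pi_k)$ is feasible in (3), so $\gamma=\bar\kappa r^\alpha$. Define

$$
\sigma_N=\frac{\alpha\gamma h^2}{rL}=\frac{2\gamma h^2}{r\log N}.
$$

For $y\in\mathcal Y$, let

$$
V(y)=\sup\Big\{\sum_{k\in\mathcal C}W_k(x^*+y+hz,c_k)-\|c\|^2-\tfrac12z^THz:\ c\in\mathcal L,\ z\in\mathcal Z,\ \|c\|,\|z\|\le R\Big\}.
$$

By (5) and Taylor expansion of $q$, whp and uniformly in $\|y\|\le Rh$,

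$$
\sup_{z\in\mathcal Z,\ \|z\|\le R}\big(v^*-q_N(x^*+y+hz)\big)=h^2V(y)-\tfrac12y^THy+o(\sigma_N). \tag{12}
$$

Identify $\mathcal Y$ isometrically with $\mathbb R^r$. An *$S$-cube* is an axis-parallel cube of side $Sh^2$ in $\mathcal Y$.

**Proposition 3.** Under Assumption 3, there are numbers $\nu_N^0\sim\gamma h^2$ and $P_{S,N}$, $S=0,1,2,\dots$, with

$$
P_{0,N}=0,\qquad P_{1,N}=(h^2/\sqrt{\sigma_N})^r,\qquad0\le P_{S+1,N}-P_{S,N}\le\big((S+1)^r-S^r\big)P_{1,N},
$$

and with the following property. For fixed $S\ge1$, uniformly over $S$-cubes $Q$ at distance $o(h)$ from the origin and over $s=o(L)$,

$$
P_{S-1,N}\,e^{-s-o(1+|s|)}\le\Pr\Big(h^2\sup_QV>\nu_N^0+\sigma_Ns\Big)\le P_{S+1,N}\,e^{-s+o(1+|s|)}. \tag{13}
$$

*Proof.* Let $Q=y_0+h^2[0,S]^r$, and let $(t,u)$ be the scaled coordinates at $x^*+y_0$. We have $B_kz=0$ for $z\in\mathcal Z$. Hence Taylor expansion shows that, for bounded $t,u,y,z$, the scaled coordinates of the same point at $x^*+y_0+h^2y+hz$ are

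$$
t-B_ky-\Phi_k(z,u)-\delta_k(z)+O(h),\qquad u-K_kz+O(h). \tag{14}
$$

Here $K_k$ is a fixed matrix. The map $\Phi_k$ is fixed and homogeneous quadratic, with $\Phi_k(0,u)=0$. The term $\delta_k(z)$ is bilinear in $y_0/h$ and $z$, so it is $o(1)$ and does not depend on the point.

If $B$ has full column rank, then $z=0$. Otherwise $B$ maps $\mathcal Y$ onto its whole target space. In both cases $\delta_k(z)=B_ky_1(z)$ for all $k$, with a single $y_1(z)=o(1)$.

*A stationary model.* On bounded sets, the scaled sample near $a_k$ is Poisson with intensity $L\varrho_k(1+O(h+N^{-1/3}))$, for a constant $\varrho_k$. Take independent homogeneous Poisson processes with intensities $\ell\varrho_k$, $k\in\mathcal C$. Define $W_k^0$ and $V^0(y)$ from them in the same way as $W_k$ and $V$, using the coordinates (14) without $\delta_k$ and without the remainders. The field $V^0$ is stationary in $y$. Put

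$$
p_S(\ell)=\Pr\Big(\sup_{[0,S]^r}V^0>\gamma\Big),\qquad S\ge1 .
$$

This event depends only on the points in a bounded set that does not vary with $\ell$.

The changes of coordinates in the stationary model preserve volume. Hence the net argument of Proposition 2(i) applies, and with (11) it gives $p_S(\ell)\le e^{-\ell(r-o(1))}$. Requiring $W_k^0>\kappa_k(r\pi_k)^\alpha$ for all $k$ at $y=z=c=0$ gives $p_S(\ell)\ge e^{-\ell r}$. By Lemma 3,

$$
(\log p_S)'(\ell)\to-r. \tag{15}
$$

*Scaling.* Divide $t,y$ by $\tau$, and divide $u,z,c$ by $\sqrt\tau$. This turns the level $\gamma\tau$ into $\gamma$, the parameter $\ell$ into $\ell\tau^{1/\alpha}$, the side $S$ into $S/\tau$, and the radius $R$ into $R/\sqrt\tau$.

Changing the radius within $[R/2,2R]$ affects the event only if $\sum_kW_k^0$ exceeds a fixed multiple of $R^2$ somewhere. For large $R$, the net argument bounds this probability by $O(e^{-(r+1)\ell})$, which is negligible.

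*Comparison.* The scaled sample can be placed between two homogeneous processes with $\ell=L+o(1)$. Translating these by $\pm Ch\mathbf 1$ in the variable $t$ absorbs the remainder of (14) in the constraint $t\ge0$, and does not change their laws.

Therefore $\Pr(\sup_QV>\gamma\tau)$ lies between two probabilities for the stationary model, with levels $\gamma\tau+O(h)$ and sides $S+o(1)$. If $\tau\to1$, scaling and (15) show that it lies between

$$
(1-o(1))\,p_{S-1}(L\tau^{1/\alpha})\quad\text{and}\quad(1+o(1))\,p_{S+1}(L\tau^{1/\alpha}),
$$

where $p_0:=0$.

Choose $\ell_N\to\infty$ with $p_1(\ell_N)=(h^2/\sqrt{\sigma_N})^r=e^{-rL(1+o(1))}$. Then $\ell_N\sim L$. Set $P_{S,N}=p_S(\ell_N)$ and $\nu_N^0=\gamma h^2(\ell_N/L)^\alpha$. The level in (13) corresponds to $L\tau^{1/\alpha}=\ell_N+(1+o(1))s/r$, so (15) proves (13). The bound on $P_{S+1,N}-P_{S,N}$ follows from stationarity and a union bound. $\square$

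**Theorem 2.** Let Assumptions 1–3 hold, and let $\nu_N$ be the $e^{-1}$-quantile of $v^*-\hat v_N$. Let $\hat y_N$ be the $H$-orthogonal projection of $\hat x_N-x^*$ on $\mathcal Y$. Then $\nu_N\sim\gamma h^2$ and

$$
\Big(\frac{v^*-\hat v_N-\nu_N}{\sigma_N},\ \frac{\hat y_N}{\sqrt{\sigma_N}}\Big)\Rightarrow(Z,Y).
$$

Here $Z$ and $Y$ are independent, $\Pr(Z\le s)=\exp(-e^{-s})$, and $Y$ has density proportional to $\exp(-\frac12y^THy)$ on $\mathcal Y$. In particular, if $r=n$, then $(\hat x_N-x^*)/\sqrt{\sigma_N}\Rightarrow\mathcal N(0,H^{-1})$.

*Proof.* Fix disjoint boxes $Q_1,\dots,Q_l\subset\mathcal Y$ and real numbers $s_1,\dots,s_l$. An *exceedance* is a point $y\in\sqrt{\sigma_N}Q_i$ with $h^2V(y)>\nu_N^0+\sigma_Ns_i$. The sets $\sqrt{\sigma_N}Q_i$ are covered by $O(1/P_{1,N})$ lattice $1$-cubes. By (13), each contains an exceedance with probability $O(P_{1,N})$. We index the cube with corner $y_0$ by $x_0=x^*+y_0$.

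*Step 1: pairs of exceedances.* Fix a small $\varepsilon>0$. Call the cube $x_0$ *marked* if it contains an exceedance and $E_k(x_0)>r\pi_k-\varepsilon$ for all $k\in\mathcal C$.

An exceedance implies $\sum_k\kappa_kE_k(x_0)^\alpha\ge\gamma-o(1)$. If the cube is not marked, compactness and the equality case of (11) then force $\sum_kE_k(x_0)\ge r+\delta$, for a constant $\delta>0$. By Proposition 2(i), this has probability $o(P_{1,N})$. We may therefore count only marked cubes.

Since $B$ is injective on $\mathcal Y$, there is an integer $C_3$ such that $r(I(x_0,x_1))<r$ for any two cubes at distance at least $C_3h^2$. For such a pair, with $I=I(x_0,x_1)$, Proposition 2 gives

$$
\Pr(\text{both are marked})\le CP_{1,N}\exp\big\{-L\big(r-r\pi(I)-|\mathcal C|\varepsilon-o(1)\big)\big\}. \tag{16}
$$

Indeed, the marking of $x_0$ is independent of the conditions on $E_k(x_1)$ for $k\notin I$. Since $I\ne\mathcal C$, the bound is $o(P_{1,N})$ for small $\varepsilon$.

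For given $x_0$ and $I$, there are $O(h^{r(I)-r})$ choices of $x_1$. So the sum of (16) over all separated pairs with a given nonempty $I$ is at most

$$
\exp\big\{-L\big(r(I)-r\pi(I)-|\mathcal C|\varepsilon-o(1)\big)\big\}. \tag{17}
$$

By Assumption 3, this tends to zero for small $\varepsilon$.

*Step 2: Poisson approximation.* Any subsequence has a further subsequence along which

$$
P_{S,N}/(S^rP_{1,N})\to\Lambda_S\in[0,1]\qquad\text{for every }S\ge1.
$$

We work along it. An $S$-cube contains $\lfloor S/(2+C_3)\rfloor^r$ lattice $2$-cubes at mutual distance at least $C_3h^2$. Bonferroni's inequality, (13) and (16) therefore give $\liminf_S\Lambda_S>0$. Let $\Lambda>0$ be a limit point of $(\Lambda_S)$.

Pack the sets $\sqrt{\sigma_N}Q_i$ with $S$-cubes taken from one lattice and separated by corridors of width $C_3h^2$. The uncovered part contains an exceedance with probability $O(1/S)+o(1)$. For each packed cube, take the indicator that it contains a marked $1$-cube. By Proposition 3, the means of these indicators sum to

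$$
\Lambda_S\sum_i|Q_i|e^{-s_i}+O(1/S)+o(1).
$$

Call two packed cubes neighbors if they contain $1$-cubes with $I(x_0,x_1)\ne\emptyset$. Proposition 2(ii) gives the independence required in Lemma 2. Assumption 3 implies that every $B_k$ is nonzero, so the neighbors of a cube form a vanishing fraction of all cubes. Thus the first error sum in Lemma 2 tends to zero.

In the second error sum, pairs of $1$-cubes with $I=\emptyset$ are independent, and contribute $o(1)$ for the same reason. The other pairs contribute $o(1)$ by (17). Letting $N\to\infty$, and then $S\to\infty$ with $\Lambda_S\to\Lambda$, we obtain

$$
\Pr(\text{no exceedance})\to\exp\Big(-\Lambda\sum_i|Q_i|e^{-s_i}\Big). \tag{18}
$$

*Step 3: adding the drift.* By (10) and Theorem 1, we may restrict (12) to $\|y\|\le\varepsilon_Nh$, where $\varepsilon_N\to0$ sufficiently slowly. On the rescaled region, put

$$
M_N(y)=\frac{h^2V(\sqrt{\sigma_N}\,y)-\nu_N^0}{\sigma_N}-\tfrac12y^THy .
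$$

For fixed $s$ and large $\rho$, summing the upper bound in (13) over $1$-cubes gives

$$
\limsup_N\Pr\Big(\sup_{\|y\|>\rho}M_N>s\Big)\le C\int_{\|y\|>\rho-1}e^{-y^THy/4}\,dy .
$$

The right side tends to zero as $\rho\to\infty$.

Fix a box $Q$. Apply (18) to increasingly fine partitions of a large box containing $Q$, on whose pieces the quadratic term is nearly constant. It follows that the suprema of $M_N$ over $A=Q$ and over $A=\mathcal Y\setminus Q$ converge jointly to independent variables with distribution functions

$$
\exp\Big(-\Lambda e^{-s}\int_Ae^{-y^THy/2}\,dy\Big).
$$

The larger of these is a shifted Gumbel variable. It is independent of the event that the first is the larger, and this event has probability $\Pr(Y\in Q)$. Ties have probability zero. By (12), the asserted joint limit follows for every $o_P(\sigma_N)$-optimal decision, with the centering $\nu_N^0+C_4\sigma_N$ for a constant $C_4$.

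*Step 4: fixed sample size.* The numbers $\nu_N^0$ and $\Lambda$ are the same for both Poisson samples. Their normalized optimal values are ordered and have the same limit law, so the values differ by $o_P(\sigma_N)$. Hence $\hat v_N$ is within $o_P(\sigma_N)$ of both, and $\hat x_N$ is $o_P(\sigma_N)$-optimal for the smaller sample. Thus the joint limit holds for the sample of size $N$.

Convergence of quantiles gives $\nu_N=\nu_N^0+(C_4+o(1))\sigma_N$. With the centering $\nu_N$, the limit does not depend on the subsequence, which completes the proof. $\square$

The following corollary compares the true loss of the computed decision with the error in the computed value.

**Corollary 1.** If Assumptions 1–3 hold and $r=n$, then

$$
n\log N\ \frac{q(\hat x_N)-v^*}{v^*-\hat v_N}\Rightarrow\chi_n^2 .
$$

*Proof.* Theorem 2 gives $2(q(\hat x_N)-v^*)/\sigma_N\Rightarrow\chi_n^2$. Theorem 1 gives $v^*-\hat v_N=(1+o_P(1))\,n\sigma_N\log N/2$. $\square$

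## 4. Confidence Bounds for the Optimal Value

Every replication of the sampled model is at most $v^*$, so averaging does not remove the bias. However, Theorems 1 and 2 show that the bias is asymptotically $\frac r2\log N$ times the scale of the fluctuations. It can therefore be estimated from the spread of the replications.

Fix $M\ge2$. Let $\bar v$ and $\hat s$ be the sample mean and sample standard deviation of $M$ independent copies of $\hat v_N$. Let $k_\delta$ be the $\delta$-quantile of the sample standard deviation of $M$ independent standard Gumbel variables.

**Corollary 2.** Under Assumptions 1–3, for every $\delta\in(0,1)$,

$$
\Pr\Big(v^*\le\bar v+\frac{r\log N}{2k_\delta}\,\hat s\Big)\to1-\delta .
$$

*Proof.* By Theorem 1, the event has the form $\hat s/\sigma_N\ge k_\delta(1+o_P(1))$. By Theorem 2, $\hat s/\sigma_N$ converges to the continuous law that defines $k_\delta$. $\square$

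Using $k_{1-\delta/2}$ and $k_{\delta/2}$ gives a two-sided interval. For $M=2$ we have $k_\delta=\sqrt2\operatorname{artanh}\delta$, because the difference of two independent Gumbel variables is logistic. The only model quantity in the bound is the integer $r$. The result is asymptotic in $\log N$, and we make no claim about coverage at moderate sample sizes.

Theorem 1 alone also identifies what the bounds of [1, Section 4] measure. Their lower bound $\mathrm{LB}$ is a Student bound formed from a fixed number of copies of $\hat v_N$, so $\mathrm{LB}=v^*-(\gamma+o_P(1))h^2$. Their upper bound $\mathrm{UB}$ is formed from copies of $q_N(\bar x)$. Suppose that $\bar x$ solves an independent sampled model. Then Theorem 1, (5) and Proposition 2(i) give $q_N(\bar x)=v^*+o_P(h^2)$, so $\mathrm{UB}=v^*+o_P(h^2)$.

Thus, whenever $B\ne0$, the gap $\mathrm{UB}-\mathrm{LB}$ estimates the bias of $\hat v_N$, and the true loss of $\bar x$ is of smaller order. For every fixed $\varepsilon>0$, the interval $\mathrm{UB}\pm\varepsilon(\mathrm{UB}-\mathrm{LB})$ contains $v^*$ whp. This does not require Assumption 3.

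## 5. Examples

We now put two standard families in the form (2) and verify the assumptions in explicit cases.

### 5.1. Moment-Based Ambiguity Set

Let $\mathcal P=\{\mathbb P:\mathbb E_{\mathbb P}\psi\trianglelefteq b_0\}$ and $0<\theta<1$. Use a safe label with $\psi_1=(1,0,\psi)$ and an unrestricted label with $\psi_2=(0,1,\psi)$, and put $b=(1-\theta,\theta,b_0)$.

For an explicit case, let $n<d$ and let $\Xi$ be a large ball. Take

$$
\mathcal P=\{\mathbb P:\mathbb E_{\mathbb P}\|\xi\|^2\le1\},\qquad F=f(x)+\xi^{(d)},\qquad G_i=x_i-\xi^{(i)}\quad(i\le n),
$$

where $\xi^{(i)}$ is the $i$th coordinate. Let $\mathcal X$ be a compact box in $\{x>0:(1-\theta)\|x\|^2<1\}$, and put $s(x)=(1-(1-\theta)\|x\|^2)^{1/2}$.

The worst-case distribution has mass $1-\theta$ at $a_1=(x,0,s)$ and mass $\theta$ at $a_2=(0,0,s)$. Its optimality is certified by

$$
\phi_2=\frac{\|\xi-a_2\|^2}{2s},\qquad\phi_1=\phi_2-\frac{\|x\|^2}{2s}.
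$$

Hence $q=f+s$. We have $m_1=n$, $m_2=0$, $\mu_1=x/s$ and $A_k=I/s$. Condition (2.3) holds because $\|\xi\|^2$ has nonzero derivative at $a_2$. The matrix $B$ is diagonal and invertible.

So all assumptions hold for any $C^4$ function $f$ such that $f+s$ has a unique, interior, nondegenerate minimizer $x^*$. Theorem 2 and both corollaries apply with $r=m=n$, and

$$
\gamma=\frac{1-\theta}{s(x^*)}\left[\frac{n\,|\Xi|\,\Gamma(1+\frac{d+n}2)\prod_ix_i^*}{(2\pi)^{(d-n)/2}}\right]^{2/(d+n)} .
$$

### 5.2. Wasserstein Ambiguity Set

Consider a Wasserstein ball of order $p$ around a distribution on finitely many points $o_i$. Use a safe and an unrestricted label for each $o_i$. The rows of (2) fix the mass taken from each $o_i$, fix the mass of the safe labels, and bound the total transport cost, with integrands $\|\xi-o_i\|^p$. If $\theta=0$, only the safe labels are needed and the row for their total mass is omitted.

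The following case shows that every linear matroid over $\mathbb R$ occurs in (3). Take $\theta=0$, $p=2$, $d=n+2$ and radius $\sqrt2$. Let the center be uniform on $o_k=(g_k,-1,0)$, where $g_1,\dots,g_K\in\mathbb R^n$ are distinct. Writing $\xi'$ for the first $n$ coordinates, put

$$
F=f(x)+\xi^{(d)},\qquad G=x^T\xi'-\xi^{(d-1)} .
$$

Let $\Xi$ be a large ball and $\mathcal X$ a small ball around $0$. Then

$$
q(x)=f(x)+\Big(2-\frac1K\sum_k\frac{(1+x^Tg_k)^2}{1+\|x\|^2}\Big)^{1/2}.
$$

Choose a quadratic $f$ that makes $0$ the unique nondegenerate minimizer. The atoms are $a_k=(g_k,0,1)$, with $\phi^k=\frac12\|\xi-(g_k,-1,1)\|^2-\frac12$. Thus $m_k=1$, $\mu_k=1$, $A_k=I$ and $B_k=g_k^T/K$. Assumptions 1 and 2 hold, and all $\kappa_k$ have a common value $\kappa$.

The rank $r(I)$ is the dimension of the span of $\{g_k:k\in I\}$. If the $g_k$ are in linear general position, then

$$
\gamma=\kappa K\min(1,n/K)^{2/(d+1)},
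$$

and Assumption 3 holds when $K=1$ or $K>n$.

We have not determined the fluctuations when Assumption 3 fails. Semidefinite moment constraints and the nonconvex mean and variance set of [1] are outside the form (2).
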